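# A Short Proof of Corrected Convergence Rates for Fusion Learning of Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Kusmec, Wang and Nettleton (2023) state uniform convergence rates for an adaptive fused lasso in multi-group functional linear regression. We show that their main theorem is false as printed, so it cannot be proved at full strength. We give three counterexamples, in one of which the estimator is inconsistent. We then prove a corrected theorem from a single optimality inequality. It retains their smoothness, balance and sub-Gaussian assumptions, but has different rates and different conditions on the fusion parameters. It also requires fourth-moment and identifiability conditions on the predictors, sufficiently large subgroups, and gaps between clusters that exceed the error of the initial estimators. Under further explicit restrictions on the tuning parameters and the design, it implies the published rates.

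**Key Words:** Adaptive fused lasso; Counterexample; Oracle estimator; Penalized splines.

## 1. INTRODUCTION

Genotype-by-environment studies ask which genotypes respond to the weather in the same way. Weather is recorded throughout the growing season, so it enters a regression as a function of time. For subject $i$ of subgroup (genotype) $k$, Yu et al. (2023), henceforth YKWN, use the functional linear model (FLM)

$$
Y_{ik}=\beta_k+\sum_{\ell=1}^L\int_0^1X_{ik\ell}(t)\alpha_{k\ell}(t)\,dt+\varepsilon_{ik},\qquad i\le n_k,\quad k\le K. \tag{1}
$$

Each component of the model is shared within unknown clusters of subgroups. YKWN estimate the components by penalized splines with an adaptive lasso penalty (Zou 2006) on all pairwise differences, and call the result the fCGAFL estimator. Their Theorem 1 gives rates for the oracle estimator, which knows the clusters. Their main result, Theorem 2, asserts the same rates for fCGAFL.

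Penalized splines for one FLM were studied by Cardot et al. (2003). Ma and Huang (2017) analyzed concave pairwise fusion by comparing a parameter with its within-cluster average, and Sun et al. (2021) proved related recovery results for weighted convex clustering. For FLMs with a concave fusion penalty, Sun et al. (2022) state that the oracle estimator is a local minimizer with probability tending to one. Li and Li (2026) treat convex pairwise fusion with scalar Gaussian predictors. They use an optimality inequality together with the averaging bound that appears in (12) below. We borrow both devices; the first is standard in lasso theory (Bühlmann and van de Geer 2011).

This paper set out to simplify the proof of Theorem 2 of YKWN. That goal cannot be met as posed, because both of their theorems fail under their stated assumptions. We prove corrected versions instead, under the additional conditions (C1)–(C3) of Section 3. The counterexamples satisfy these conditions too, so adding them does not rescue the published rates.

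Specifically, we subtract from the estimator the oracle fit to the errors alone. What remains of the noise acts only on differences within clusters, where the fusion penalty absorbs it. One inequality then bounds the remaining error. No inverse matrix is expanded and no dual certificate is constructed. The outside results used are two standard facts about splines and a general lower bound for sample covariance matrices. We use no lemma of YKWN. We have not seen their online supplement, and so make no line-by-line comparison with it.

Section 2 defines the estimators. Section 3 states the published claim and the corrected theorems. Section 4 presents the counterexamples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. MULTI-GROUP FLMS

For $\ell=0,\ldots,L$, let $\mathbb G_\ell$ partition $\{1,\ldots,K\}$ into the $M_\ell$ clusters on which the $\ell$th component takes a common value. Component $0$ is the intercept. The partitions may differ between components. Put $n=\sum_kn_k$ and $M=\max_\ell M_\ell$.

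Throughout, $L$ is fixed. The predictors $\mathbf X_{ik}=(X_{ik1},\ldots,X_{ikL})$ are independent copies of a process $\mathbf X$, and they are independent of the errors. We write $\|\cdot\|$ for the $L_2$ or Euclidean norm, $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, and $\|\mathbf a\|_\Gamma^2=\mathrm E\langle\mathbf X,\mathbf a\rangle^2$.

### 2.2. FLMS WITH ADAPTIVE FUSED LASSO PENALTY

Let $\mathcal U$ be the space of splines of fixed degree $\varrho$ with $N$ quasi-uniform interior knots. We take $\varrho\ge2$, so that second derivatives are square integrable. Let $\boldsymbol\gamma_{k\ell}$ be the B-spline coefficient vector of $a_{k\ell}\in\mathcal U$, and let $\gamma_{k0}$ be a candidate intercept. The fCGAFL estimator $(\widehat\beta_k,\widehat{\boldsymbol\alpha}_k)_{k\le K}$ minimizes

$$
\frac12\sum_{k,i}\{Y_{ik}-\gamma_{k0}-\langle\mathbf X_{ik},\mathbf a_k\rangle\}^2+\sum_k\sum_{\ell=1}^L\lambda_\ell^{\rm R}\|a_{k\ell}''\|^2+\sum_{\ell=0}^L\sum_{k<k'}\lambda_\ell^{\rm F}\omega_{\ell,kk'}\|\boldsymbol\gamma_{k\ell}-\boldsymbol\gamma_{k'\ell}\|. \tag{2}
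$$

The weights are $\omega_{\ell,kk'}\asymp\|\bar{\boldsymbol\gamma}_{k\ell}-\bar{\boldsymbol\gamma}_{k'\ell}\|^{-\tau}$. Here $\tau>0$ is fixed, bars denote initial estimators, and $\infty\cdot0=0$. The initial errors are

$$
\delta_0=\max_k|\bar\beta_k-\beta_k|,\qquad \delta_\ell=\max_k\|\bar\alpha_{k\ell}-\alpha_{k\ell}\|.
$$

The oracle estimator $(\widehat\beta_k^o,\widehat{\boldsymbol\alpha}_k^o)_{k\le K}$ minimizes the first two terms of (2) over parameters that are constant on the true clusters. The subgroup-specific least squares (SSLS) estimator fits each subgroup separately. In the scaling of (2), it has no fusion term and has roughness parameters $\lambda_\ell^{\rm R}/2$.

## 3. ASYMPTOTICS

Positive constants $c,C$ may change from line to line. Limits that involve $\delta_\ell$ are in probability.

### 3.1. THE PUBLISHED RATES

YKWN define

$$
d_{1,n}=\sum_{\ell=1}^L\Big\{M^{1/2}\Big(N^{-(\varrho+1)}+\frac{\lambda_\ell^{\rm R}K}{n}\Big)+\frac{n^{1/2}}{\lambda_\ell^{\rm R}N^4K^\zeta}\Big\},
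$$

and define $d_{2,n}$ in the same way with $N^{7/2}$ in place of $N^4$. Their assumptions are as follows, where $1\le\ell,\ell'\le L$.

- **(A1)** Each $\alpha_{k\ell}$ has a Lipschitz derivative of order $\varrho-1$. We read this as a uniform bound on the corresponding Hölder norms.
- **(A2)** $\mathbf X$ has mean zero and continuous, square-integrable paths, and $\mathrm E|X_\ell(t)X_{\ell'}(s)|^3<\infty$.
- **(A3)** Subjects are independent, and the errors have mean zero and bounded variances.
- **(A4)** $n_k\asymp n/K$, and every cluster contains $\asymp K^\zeta$ subgroups, where $0\le\zeta<1$. Hence $M\asymp K^{1-\zeta}$.
- **(A5)** With $n_{\max}(\mathbb G)\asymp n/M$ the largest number of subjects in a cluster, the following tend to zero:
$$
\frac{\lambda_\ell^{\rm R}N^4}{n},\qquad \frac{\lambda_\ell^{\rm R}KM^{1/2}}{n},\qquad \frac{\{n_{\max}(\mathbb G)M\}^{1/2}}{\lambda_\ell^{\rm R}N^{7/2}},\qquad \frac{M^{1/(2\varrho+2)}}{N}.
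$$
- **(B1)** $\mathrm{pr}(a^\top\varepsilon>\|a\|x)\le2\exp(-cx^2)$ for all $a\in\mathbb R^n$ and $x>0$.
- **(B2)** $\delta_0^\tau K^{5/2-\zeta}n^{-1/2}/d_{1,n}\to0$ and $\delta_\ell^\tau K^{3/2-\zeta}n^{1/2}/(\lambda_\ell^{\rm R}N^3d_{2,n})\to0$.
- **(B3)** Both $\lambda_0^{\rm F}K^{1+\zeta}/(nd_{1,n})$ and $\lambda_\ell^{\rm F}K^2/(N^{7/2}d_{2,n})$ tend to zero. Both $\lambda_0^{\rm F}\delta_0^{-\tau}K^{\zeta+1/2}n^{-1/2}$ and $\lambda_\ell^{\rm F}\delta_\ell^{-\tau}K^{\zeta+1/2}(nN)^{-1/2}$ tend to infinity.

Their Theorem 2 claims that these assumptions imply

$$
\max_k|\widehat\beta_k-\beta_k|=O_P(d_{1,n}),\qquad \max_k\|\widehat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_\Gamma=O_P(d_{2,n}). \tag{3}
$$

Their Theorem 1 claims (3) for the oracle estimator under (A1)–(A5).

### 3.2. ORACLE ESTIMATORS

We add one assumption on the design.

- **(C1)** $\mathrm E\|\mathbf X\|^4<\infty$, and $\mathrm E\langle\mathbf X,\mathbf a\rangle^4\le C\|\mathbf a\|_\Gamma^4$ for all $\mathbf a$. Every nonzero vector $\mathbf a$ of affine functions has $\|\mathbf a\|_\Gamma>0$. Finally, $K(K+N)/n\to0$.

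The moment comparison holds for Gaussian predictors and is familiar in functional regression (Cai and Yuan 2012). The condition on affine functions is necessary for (2) to have a unique minimizer. No lower bound on the eigenvalues of the covariance operator is imposed.

Set $\kappa=M$ if $\mathbb G_1=\cdots=\mathbb G_L$, which includes the case $L=1$. Also set $\kappa=M$ if the predictors are not collinear, in the sense that $\sum_\ell\mathrm E\langle X_\ell,a_\ell\rangle^2\le C\|\mathbf a\|_\Gamma^2$ for all $\mathbf a$. Otherwise set $\kappa=K$. The noise level and the smoothing bias are

$$
s_n=\Big\{\frac{\kappa\log(2K)}{n}\Big\}^{1/2},\qquad b_n=N^{-\varrho}+\sum_{\ell=1}^L\Big(\frac{\lambda_\ell^{\rm R}K}{n}\Big)^{1/2}.
$$

**Theorem 1.** *Under (A1)–(A5), (B1) and (C1),*

$$
\max_k|\widehat\beta_k^o-\beta_k|=O_P(s_n+\kappa^{1/2}b_n),\qquad \max_k\|\widehat{\boldsymbol\alpha}_k^o-\boldsymbol\alpha_k\|_\Gamma=O_P(N^{1/2}s_n+\kappa^{1/2}b_n).
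$$

*Remark 1.* The roughness parameter enters $b_n$ through a square root, whereas it enters $d_{1,n}$ linearly. If (A1) holds with one more derivative, the same proof replaces $N^{-\varrho}$ by $N^{-(\varrho+1)}$.

### 3.3. CONSISTENCY OF THE FCGAFL ESTIMATOR

Let $\Delta_\ell$ be the smallest distance between distinct true values of component $\ell$, measured in $L_2$ when $\ell\ge1$. Put $\Delta_\ell=\infty$ if $M_\ell=1$. Passing from spline coefficients to functions rescales the fusion parameters to

$$
\mu_0=\lambda_0^{\rm F},\qquad \mu_\ell=\lambda_\ell^{\rm F}N^{(1-\tau)/2}\quad(\ell\ge1).
$$

With $\lambda_{\min}=\min_\ell\lambda_\ell^{\rm R}$, the bias from penalizing pairs in different clusters is measured by

$$
f_n=\frac{K^2}{n}\Big\{\mu_0\Delta_0^{-\tau}+\Big(\frac{n}{\lambda_{\min}K}\Big)^{1/2}\sum_{\ell=1}^L\mu_\ell\Delta_\ell^{-\tau}\Big\}.
$$

In place of (B2) and (B3), we use the following conditions for $\ell=0,\ldots,L$.

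- **(C2)** $\mathrm{pr}(\delta_\ell\le\Delta_\ell/4)\to1$.
- **(C3)** $\mu_\ell\delta_\ell^{-\tau}K^{\zeta+1/2}\{n\log(2K)\}^{-1/2}\to\infty$.

Condition (C2) keeps the weights between clusters from being too large. When $\tau\le2$, (C3) exceeds the lower bounds in (B3) by at most the logarithmic factor. We need no upper bound on $\lambda_\ell^{\rm F}$, since its cost appears in the rate through $f_n$.

**Theorem 2.** *Assume (A1)–(A5), (B1) and (C1)–(C3).*

*(a) The fCGAFL estimator satisfies*

$$
\begin{aligned}
\max_k|\widehat\beta_k-\beta_k|&=O_P\{s_n+K^{1/2}(b_n+f_n)\},\\
\max_k\|\widehat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_\Gamma&=O_P\{N^{1/2}s_n+K^{1/2}(b_n+f_n)\}.
\end{aligned}
$$

*(b) Suppose also that*

$$
\frac{\mu_\ell\delta_\ell^{-\tau}K^{\zeta+1/2}}{n(b_n+f_n)}\to\infty,\qquad \ell=0,\ldots,L. \tag{4}
$$

*Then, with probability tending to one, the estimator is constant on every true cluster. Moreover, (a) holds with $\kappa^{1/2}$ in place of $K^{1/2}$.*

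**Corollary 1.** *Under the assumptions of Theorem 2(a), suppose that $\kappa=O(M)$ and $\lambda_\ell^{\rm R}N^4K/n=O(1)$ for all $\ell\ge1$. Then (3) holds if $K^{1/2}(b_n+f_n)=O(d_{1,n})$. If (4) holds, it suffices that $M^{1/2}(b_n+f_n)=O(d_{1,n})$.*

*Remark 2.* Suppose that $K$ and the gaps are fixed, $\tau\le2$, and the initial estimators are consistent. Then (C2) holds and (B3) implies (C3). The product of the first and third quantities in (A5) has order $(N/n)^{1/2}$, so $N/n\to0$. Thus (3) follows from the published assumptions, the conditions on $\mathbf X$ in (C1), and $b_n+f_n=O(d_{1,n})$. Example 2 shows that this last condition cannot be omitted.

*Remark 3.* The oracle rates are attainable. Under the assumptions of Theorem 1, suppose that $\delta_\ell/\min(\Delta_\ell,1)=O_P(n^{-c})$ for all $\ell$. Take $\tau>4/c$ and $\mu_\ell=n^{-3}\min(\Delta_\ell,1)^\tau$. Eventually $K^2\le n$ and, by (A5), $\lambda_{\min}\ge n^{-3}$. Hence $f_n=O(1/n)$, and (C2), (C3) and (4) all hold.

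The corrected rates can also be faster than the published ones. Take fixed $K$, cubic splines, $N\asymp n^{1/5}$, $\lambda_\ell^{\rm R}=1$ and $f_n=O(n^{-1/2})$. Theorem 2 then gives $n^{-1/2}$ and $n^{-2/5}$, while (3) gives $n^{-3/10}$ and $n^{-1/5}$.

## 4. COUNTEREXAMPLES

Each example is indexed by an integer $m\to\infty$. We use $L=1$, equal subgroup sizes, standard normal errors, and cubic splines with equally spaced knots. The initial estimator is SSLS, and $\omega_{\ell,kk'}=\|\bar{\boldsymbol\gamma}_{k\ell}-\bar{\boldsymbol\gamma}_{k'\ell}\|^{-\tau}$. We write $\alpha_k$ for $\alpha_{k1}$. Table 1 lists the parameters.

**Example 1 (noise).** Let $X(t)=V_1+V_2t$, where $V_1,V_2$ are independent and uniform on $[-1,1]$. There are $m$ clusters of $m$ subgroups each. In cluster $j$, put $\beta_k=j/m$ and $\alpha_k\equiv j/m$.

**Example 2 (fusion bias).** Let $X$ be as in Example 1, with $K=2$, $\beta_k=k$ and $\alpha_k\equiv k$.

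**Example 3 (smoothing bias).** Let $X$ be standard Brownian motion, with $K=2$, $\beta_k=k$ and $\alpha_k(t)=t^2+k$.

**Table 1.** Parameters of the examples and the resulting orders

| | Example 1 | Example 2 | Example 3 |
|---|---|---|---|
| $K,\ \zeta$ | $m^2,\ 1/2$ | $2,\ 0$ | $2,\ 0$ |
| $n_k,\ N$ | $m^{14},\ m^3$ | $m^4,\ m^2$ | $m^{10},\ m$ |
| $\lambda_1^{\rm R}$ | $m^{7/2}$ | $m^{-9/2}$ | $m^{11/2}$ |
| $\lambda_0^{\rm F},\ \lambda_1^{\rm F},\ \tau$ | $m^{-1},\ m^{-1},\ 2$ | $m,\ m^5,\ 1$ | $m^{-1},\ m^{-1},\ 8$ |
| Orders of $d_{1,n},\ d_{2,n}$ | $m^{-17/2},\ m^{-7}$ | $m^{-3/2},\ m^{-1/2}$ | $m^{-4},\ m^{-4}$ |
| Bound on $\delta_0,\ \delta_1$ | $O_P(m^{-6})$ | $O_P(m^{-2})$ | $O_P(m^{-5/4})$ |

**Proposition 1.** *All three examples satisfy (A1)–(A5), (B1)–(B3) and (C1)–(C3), and the following hold.*

*(a) In Example 1, $|\widehat\beta_1-\beta_1|/d_{1,n}\to\infty$ in probability.*

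*(b) In Example 2, $\max_k\|\widehat\alpha_k-\alpha_k\|_\Gamma\ge c-o_P(1)$, although $d_{2,n}\to0$.*

*(c) In Example 3, the two bounds in (3) cannot both hold.*

*Parts (a) and (c) also hold for the oracle estimator.*

## 5. DISCUSSION

The published theorem fails for three separate reasons. Its noise term can fall below $n^{-1/2}$ when $K$ grows. Its tuning conditions permit distinct clusters to be merged. Its rates can also understate the bias caused by the roughness penalty. These findings concern the rate statements only, and not the algorithm or data analyses of YKWN.

Theorem 2 is a replacement for their result, and its hypotheses are not implied by theirs. We do not claim that (C1)–(C3) are the weakest possible conditions, or that the factors multiplying the bias are sharp. Part (b) shows that no true cluster is split, but does not assert that different clusters stay apart. We have treated only the complete penalty graph, as does the published theorem.

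## APPENDIX: PROOFS

### A.1. NOTATION AND TWO LEMMAS

Write a parameter as $\theta=(\theta_{k\ell})$, with $\theta_{k0}\in\mathbb R$ and $\theta_{k\ell}\in\mathcal U$ for $\ell\ge1$. Let $Z\theta\in\mathbb R^n$ be its vector of fitted values. Define

$$
\|\theta\|_1=\sum_{k,\ell}\|\theta_{k\ell}\|,\qquad \|\theta_k\|_\Sigma^2=\theta_{k0}^2+\|(\theta_{k1},\ldots,\theta_{kL})\|_\Gamma^2,
$$

$$
R(u,v)=2\sum_k\sum_{\ell\ge1}\lambda_\ell^{\rm R}\langle u_{k\ell}'',v_{k\ell}''\rangle,\qquad \|u\|_H^2=\|Zu\|^2+R(u,u).
$$

Criterion (2) is then $\frac12\|Y-Z\theta\|^2+\frac12R(\theta,\theta)+p(\theta)$, where $p$ is the fusion penalty.

Let $\Pi$ replace each $\theta_{k\ell}$ by its average over the cluster of $\mathbb G_\ell$ that contains $k$. Its range $\mathcal S$ is the oracle space. Deviations from an average sum to zero, so

$$
R(s,u-\Pi u)=0\qquad\text{for all } s\in\mathcal S \text{ and all } u. \tag{5}
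$$

We use the following published facts. The first two are in Schumaker (2007, Chaps. 4 and 6). The third follows from Oliveira (2016); see Theorem 3.1 of its arXiv version.

- **(F1)** A spline $a\in\mathcal U$ with B-spline coefficients $\boldsymbol\gamma$ satisfies $\|\boldsymbol\gamma\|\asymp N^{1/2}\|a\|$.
- **(F2)** A function $\alpha$ as in (A1) has an approximant $\alpha^*\in\mathcal U$ with $\|\alpha-\alpha^*\|\le CN^{-\varrho}$ and $\|(\alpha^*)''\|\le C$.
- **(F3)** Let $V_1,\ldots,V_J$ be independent copies of $V\in\mathbb R^d$, where $\mathrm E(x^\top V)^4\le h\{\mathrm E(x^\top V)^2\}^2<\infty$ for all $x$. There is $c=c(h)>0$ such that, if $d\le cJ$, then with probability at least $1-2e^{-cJ}$ we have $\sum_j(x^\top V_j)^2\ge\frac J2\mathrm E(x^\top V)^2$ for all $x$.

Put $W_\ell=K\mu_\ell\Delta_\ell^{-\tau}$.

**Lemma 1.** *Assume (A2)–(A5) and (C1). On an event that depends only on the predictors and has probability tending to one, $\|\cdot\|_H$ is a norm and, for all $u$,*

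$$
\max_k\sum_i(1+\|\mathbf X_{ik}\|^2)\le Cn/K, \tag{6}
$$

$$
\max_k\|u_k\|_\Sigma\le C(K/n)^{1/2}\|u\|_H,\quad\text{with }\kappa\text{ in place of }K\text{ if }u\in\mathcal S, \tag{7}
$$

$$
\sum_{k,\ell}W_\ell\|u_{k\ell}\|\le Cn^{1/2}f_n\|u\|_H. \tag{8}
$$

*Proof.* By Chebyshev's inequality and a union bound, (6) fails with probability $O(K^2/n)$.

Apply (F3) in each subgroup to the $O(N)$ regressors, including the constant. Its moment condition follows from (C1) and $\mathrm E\mathbf X=0$. Outside an event of probability at most $2Ke^{-cn/K}\to0$, we obtain

$$
\sum_k\|u_k\|_\Sigma^2\le C(K/n)\|u\|_H^2\qquad\text{for all }u. \tag{9}
$$

This gives the first part of (7). Now let $u\in\mathcal S$ and $\kappa=M$. Each value $u_{k\ell}$ is repeated in at least $cK^\zeta$ subgroups, and therefore

$$
\|u_k\|_\Sigma^2\le CK^{-\zeta}\sum_{k'}\|u_{k'}\|_\Sigma^2.
$$

This is immediate if $\mathbb G_1=\cdots=\mathbb G_L$. In the noncollinear case, $\|\mathbf a\|_\Gamma^2\asymp\sum_\ell\mathrm E\langle X_\ell,a_\ell\rangle^2$, and we argue one component at a time. Since $K^{1-\zeta}\asymp M$, the rest of (7) follows from (9).

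For $\mathbf a\in\mathcal U^L$, let $\mathbf a^0$ be its affine Taylor polynomial at zero, so that $\|\mathbf a-\mathbf a^0\|\le\|\mathbf a''\|$. By (C1) and finite dimensionality, $\|\mathbf a^0\|\le C\|\mathbf a^0\|_\Gamma$. Hence $\|\mathbf a\|\le C(\|\mathbf a\|_\Gamma+\|\mathbf a''\|)$. Combining this with (9) and $\lambda_{\min}K/n\to0$ gives

$$
\sum_ku_{k0}^2\le C(K/n)\|u\|_H^2,\qquad \sum_k\|u_{k\ell}\|^2\le C\lambda_{\min}^{-1}\|u\|_H^2\quad(\ell\ge1).
$$

Thus $\|\cdot\|_H$ is a norm, and (8) follows by the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Assume (B1). If the matrices $A_1,\ldots,A_J$ depend only on the predictors and have Frobenius norms at most a nonrandom $F$, then $\max_j\|A_j\varepsilon\|=O_P\{F\sqrt{\log(2J)}\}$.*

*Proof.* Condition on the predictors. By (B1), $\mathrm E\exp\{c(a^\top\varepsilon)^2\}\le C$ for every unit vector $a$. The ratio $\|A_j\varepsilon\|^2/\|A_j\|_F^2$ is a convex combination of such squares, so Jensen's inequality gives $\mathrm E\exp(c\|A_j\varepsilon\|^2/F^2)\le C$. Now apply Markov's inequality and a union bound. ∎

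### A.2. PROOFS OF THEOREMS 1 AND 2 AND COROLLARY 1

We work on the event of Lemma 1 and, for Theorem 2, on the events in (C2). There the estimators exist and are unique.

**Step 1: separate the noise.** Let $\theta^*\in\mathcal S$ consist of the true intercepts and the approximants from (F2). Write $Y=Z\theta^*+r+\varepsilon$. By (6) and (F2),

$$
\|r\|^2+R(\theta^*,\theta^*)\le Cnb_n^2.
$$

Let $\eta\in\mathcal S$ be the oracle fit to the response $\varepsilon$, and let $\xi=\varepsilon-Z\eta$ be its residual. The normal equations are

$$
\xi^\top Zs=R(\eta,s)\qquad\text{for all }s\in\mathcal S. \tag{10}
$$

Taking $s=\eta$ gives $\|\xi\|^2+\|\eta\|_H^2\le\|\varepsilon\|^2$, whatever the vector $\varepsilon$. So the linear maps $\varepsilon\mapsto\xi$ and $\varepsilon\mapsto\eta$ are contractions.

By (7), the map $\varepsilon\mapsto\eta_k$ has operator norm at most $C(\kappa/n)^{1/2}$ with respect to $\|\cdot\|_\Sigma$. Its intercept part has rank at most one, and its functional part has rank $O(N)$. A Frobenius norm is at most the operator norm times the square root of the rank. Lemma 2 therefore gives

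$$
\max_k|\eta_{k0}|=O_P(s_n),\qquad \max_k\|\eta_k\|_\Sigma=O_P(N^{1/2}s_n). \tag{11}
$$

Let $Z_{k\ell}$ be the block of $Z$ acting on $\theta_{k\ell}$, written in an orthonormal basis. Bessel's inequality and (6) give $\|Z_{k\ell}\|_F^2\le Cn/K$. Since $\varepsilon\mapsto\xi$ is a contraction, Lemma 2 also gives

$$
g:=\max_{k,\ell}\|Z_{k\ell}^\top\xi\|=O_P\big[\{(n/K)\log(2K)\}^{1/2}\big].
$$

**Step 2: split the penalty.** Write $p=p_{\rm in}+p_{\rm out}$, according to whether a pair lies in one true cluster or in two. By (F1), each term of $p$ is comparable to

$$
\mu_\ell\|\bar\theta_{k\ell}-\bar\theta_{k'\ell}\|^{-\tau}\,\|\theta_{k\ell}-\theta_{k'\ell}\|.
$$

The initial distance is at most $2\delta_\ell$ within a cluster and at least $\Delta_\ell/2$ between clusters. For each $\mathcal G\in\mathbb G_\ell$, the triangle inequality gives

$$
|\mathcal G|\sum_{k\in\mathcal G}\|(\theta-\Pi\theta)_{k\ell}\|\le\sum_{k,k'\in\mathcal G}\|\theta_{k\ell}-\theta_{k'\ell}\|. \tag{12}
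$$

Put $\Lambda=cK^\zeta\min_\ell\mu_\ell\delta_\ell^{-\tau}$ with $c$ small enough. Then

$$
p_{\rm in}(\theta)\ge\Lambda\|\theta-\Pi\theta\|_1,\qquad |p_{\rm out}(\theta)-p_{\rm out}(\theta')|\le C\sum_{k,\ell}W_\ell\|\theta_{k\ell}-\theta_{k\ell}'\|. \tag{13}
$$

By (C3), $\Lambda/g\to\infty$ in probability.

**Step 3: use optimality.** Since $p$ is convex, the minimizer $\widehat\theta$ satisfies

$$
p(\widehat\theta)-p(\theta)\le(Y-Z\widehat\theta)^\top Z(\widehat\theta-\theta)-R(\widehat\theta,\widehat\theta-\theta)\qquad\text{for all }\theta\in\mathcal S. \tag{14}
$$

Put $u=\widehat\theta-\theta^*-\eta$ and $v=u-\Pi u=\widehat\theta-\Pi\widehat\theta$. Then $Y-Z\widehat\theta=\xi+r-Zu$. Taking $\theta=\theta^*+\eta$ in (14) and using (13), we get

$$
\|u\|_H^2+\Lambda\|v\|_1\le\{\xi^\top Zu-R(\eta,u)\}+\{r^\top Zu-R(\theta^*,u)\}+C\sum_{k,\ell}W_\ell\|u_{k\ell}\|.
$$

By (10) and (5), the first brace equals $\xi^\top Zv$, which is at most $g\|v\|_1$. The second is at most $Cn^{1/2}b_n\|u\|_H$ by the Cauchy–Schwarz inequality. The last term is bounded by (8). Therefore

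$$
\|u\|_H^2+(\Lambda-g)\|v\|_1\le Cn^{1/2}(b_n+f_n)\|u\|_H. \tag{15}
$$

With probability tending to one, $\Lambda\ge g$, and so $\|u\|_H\le Cn^{1/2}(b_n+f_n)$. The estimation error is the sum of $\eta$, $u$ and the spline approximation error. These are bounded by (11), (7) and (F2), respectively. This proves Theorem 2(a).

The oracle estimator satisfies (14) with $p=0$. For it, $u\in\mathcal S$ and $v=0$, so the same calculation gives $\|u\|_H\le Cn^{1/2}b_n$. The second part of (7) now proves Theorem 1.

**Step 4: exact fusion.** Take $\theta=\Pi\widehat\theta$ in (14). By (5), $R(\widehat\theta,v)=R(v,v)\ge0$. Also, $\|Zv\|\le C(n/K)^{1/2}\|v\|_1$. Using (13), we obtain

$$
\Lambda\|v\|_1\le\Big\{g+C(n/K)^{1/2}\|r-Zu\|+C\max_\ell W_\ell\Big\}\|v\|_1.
$$

Step 3 gives $\|r-Zu\|\le Cn^{1/2}(b_n+f_n)$, and the definition of $f_n$ gives $W_\ell\le C(n/K)f_n$. The brace is thus at most $g+CnK^{-1/2}(b_n+f_n)$. By (C3) and (4), this is less than $\Lambda$ with probability tending to one, which forces $v=0$. Then $\widehat\theta$ and $u$ lie in $\mathcal S$, and the second part of (7) proves Theorem 2(b). ∎

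*Proof of Corollary 1.* Since $\log(2K)\le CM$ and $\lambda_\ell^{\rm R}N^4\le Cn/K$,

$$
s_n\le CK^{1-\zeta}n^{-1/2}\le \frac{Cn^{1/2}}{\lambda_\ell^{\rm R}N^4K^\zeta}.
$$

Hence $s_n=O(d_{1,n})$ and $N^{1/2}s_n=O(d_{2,n})$. Apply Theorem 2, noting that $d_{1,n}\le d_{2,n}$. ∎

### A.3. PROOF OF PROPOSITION 1

**The assumptions.** Conditions (A1)–(A4), (B1) and (C1) are immediate for these polynomial coefficients and these uniform or Gaussian designs. We next justify the last row of Table 1.

In Examples 1 and 2, a fitted value depends only on the intercept and on the $L_2$ projection of the coefficient function onto the affine functions. That projection lies in $\mathcal U$ and has zero roughness. So SSLS is ordinary least squares with three regressors. On the event of Lemma 1, its conditional mean squared error is $O(1/n_k)$ in each subgroup. Summing over $k$ gives $\delta_\ell=O_P\{(K/n_k)^{1/2}\}$.

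In Example 3, $\|a\|_\Gamma=\|A\|$, where $A(t)=\int_t^1a$. For $a\in\mathcal U$, the function $A$ is a quartic polynomial on each knot interval. Rescaling each interval to $[0,1]$ and using the equivalence of norms on quartics gives

$$
\|a\|\le Cm\|a\|_\Gamma,\qquad \|a''\|_\infty\le Cm^{7/2}\|a\|_\Gamma\qquad(a\in\mathcal U). \tag{16}
$$

The true clusters are singletons, so SSLS is the oracle estimator with roughness parameter $\lambda_1^{\rm R}/2$. Theorem 1 bounds its errors by $O_P(m^{-9/4})$. Since $\alpha_k\in\mathcal U$, (16) gives $\delta_1=O_P(m^{-5/4})$.

The gaps are $1/m$, $1$ and $1$ in the three examples, so (C2) holds. Table 2 verifies the remaining conditions.

**Table 2.** Exponents of $m$, in the order in which the quantities appear in each condition. Each $\delta_\ell$ is replaced by its bound, and the logarithm in (C3) is omitted.

| | Example 1 | Example 2 | Example 3 |
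|---|---|---|---|
| (A5), to zero | −1/2, −10, −6, −23/8 | −1/2, −17/2, −1/2, −2 | −1/2, −9/2, −4, −1 |
| (B2), to zero | −15/2, −15/2 | −5/2, −1 | −11, −19/2 |
| (B3), to zero | −11/2, −1/2 | −3/2, −3/2 | −7, −1/2 |
| (B3), to infinity | 5, 7/2 | 1, 4 | 4, 7/2 |
| (C3), to infinity | 5, 7/2 | 1, 5 | 4, 1/2 |

**Part (a).** We use the classical argument for location-equivariant estimators. Adding a constant to all responses leaves the weights unchanged and adds that constant to every estimated intercept. Let $\bar\varepsilon\sim N(0,1/n)$ be the mean error. Then $\widehat\beta_1-\bar\varepsilon$ is a function of the predictors and of $\varepsilon-\bar\varepsilon\mathbf 1$, and so it is independent of $\bar\varepsilon$. The density of $\bar\varepsilon$ is at most $\{n/(2\pi)\}^{1/2}$. Hence, for every fixed $x>0$,

$$
\mathrm{pr}(|\widehat\beta_1-\beta_1|\le xd_{1,n})\le xn^{1/2}d_{1,n}=O(m^{-1/2}).
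$$

The oracle estimator is equivariant in the same way.

**Part (b).** The minimum of (2) is at most its value at zero, which is $\|Y\|^2/2=O_P(m^4)$. By (F1), the fusion term for the coefficient functions is comparable to

$$
m^5\,\frac{\|\widehat\alpha_1-\widehat\alpha_2\|}{\|\bar\alpha_1-\bar\alpha_2\|}.
$$

The denominator tends to one in probability, so $\|\widehat\alpha_1-\widehat\alpha_2\|=O_P(1/m)$. By the triangle inequality,

$$
\max_k\|\widehat\alpha_k-\alpha_k\|_\Gamma\ge\tfrac12\|\alpha_1-\alpha_2\|_\Gamma-o_P(1),
$$

and $\|\alpha_1-\alpha_2\|_\Gamma$ is a positive constant.

**Part (c).** The obstruction is a boundary bias of the kind known for smoothing splines (Rice and Rosenblatt 1983). Suppose that (3) holds, and put $e_k=\widehat\alpha_k-\alpha_k\in\mathcal U$. By (16),

$$
\|e_k\|=O_P(m^{-3}),\qquad \|e_k''\|_\infty=O_P(m^{-1/2}).
$$

Since $\alpha_k''=2$, we have $\widehat\alpha_k''\ge1$ on $[0,1]$ with probability tending to one.

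Let $h=1/(m+1)$ and $\phi(t)=\{(t-1+h)_+/h\}^3\in\mathcal U$. Then $\phi''\ge0$, $\int\phi''=3/h$ and $\|\phi\|_\Gamma\le h/4$. Adding the same multiple of $\phi$ to $\widehat\alpha_1$ and $\widehat\alpha_2$ leaves the fusion penalty unchanged. Differentiating (2) in this direction gives

$$
2\lambda_1^{\rm R}\sum_k\langle\widehat\alpha_k'',\phi''\rangle=\sum_{k,i}\langle X_{ik},\phi\rangle\{\varepsilon_{ik}-(\widehat\beta_k-\beta_k)-\langle X_{ik},e_k\rangle\}.
$$

The left side is at least $12m^{13/2}$ with probability tending to one. On the right, the sum involving the errors is $O_P(n^{1/2}h)=O_P(m^4)$. By the Cauchy–Schwarz inequality, the rest is $O_P(n^{1/2}h)\,O_P(n^{1/2}m^{-3})=O_P(m^6)$. This is a contradiction. The oracle estimator satisfies the same identity, so the argument applies to it as well. ∎
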